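# Optimally Smooth 3D Andrews Plots from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strawn characterized the isotropic isometries from a Euclidean data space to closed plane curves that minimize the mean quadratic variation over a dataset. We give a short proof of this characterization, repeated singular values included. It uses Parseval's identity, Bessel's inequality, and the sign of one integral of a monotone function. The minimum value and all the minimizers come from the same computation. The argument also covers rank-deficient data, for which the original statement needs a correction. For completeness, we derive Strawn's companion "tour" estimate by a classical summation argument.

## 1. Introduction

An Andrews plot [1] draws each point of a dataset as a curve, in such a way that distances between points become $L^2$ distances between curves. Many linear maps do this, and smoother curves are easier to read. Strawn [15] therefore asked which maps into closed plane curves are smoothest on average over a given dataset. His main result, Theorem 4 of [15], says that the $k$th principal component must be drawn at frequency $k$. The only freedom is an orthogonal mixing within each group of equal singular values. His filament plots are built from these maps.

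The problem is an eigenvalue problem with weights. The usual proofs remove the weights by Abel summation, solve a nested family of unweighted problems, and then reassemble the equality cases. We keep the weights and attach an explicit "price" to each frequency. With these prices added, the cheapest frequencies for each principal component are exactly those named in the theorem.

**Contributions.**

1. We prove Strawn's characterization in both directions and for all multiplicities (Theorem 1). The whole proof is Lemma 3 and the computation following it. It uses no min-max or Ky Fan principle, Abel summation, truncation, induction, or Birkhoff theorem.
2. The same proof finds the minimizers when the data matrix is rank deficient. In that case there are more of them than [15] lists.
3. We record an elementary proof of the second theorem of [15], with a slightly smaller error term (Theorem 2). The method for this part is standard.

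**Organization of this paper.** Section 2 reviews earlier proofs and credits the ideas we use. Section 3 fixes notation and states the theorems. Sections 4 and 5 prove Theorems 1 and 2, and each ends with a discussion. Section 6 contains closing remarks.

## 2. Background and preliminaries

In principal component coordinates, the mean quadratic variation is a weighted sum of Dirichlet energies of orthonormal functions. The minimum of such a sum is classical. It goes back to Fan [5] for equal weights, and the weighted form is known in physics as the Gross–Oliveira–Kohn principle [7]. Theobald [16] treats equality in the corresponding matrix inequality. Strawn's theorem requires the equality case in infinite dimensions, with repeated weights and repeated eigenvalues.

### 2.1 Earlier proofs

**Truncation.** The proof in [15] has three lemmas. The first solves a finite trace minimization problem by the Courant–Fischer theorem and Lagrange multipliers. The second applies Abel summation to the objective. The third truncates Fourier series, restores orthonormality, and controls the error in the limit. A finite-support argument and an induction then identify the minimizers.

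**Fan's principle and Abel summation.** The closest later work is by Rimerman and Strawn [13, Theorem 1]. They shorten the argument by quoting the unweighted bound. They prove necessity only for distinct nonzero weights, and remark that repetitions make the analysis considerably harder. In the planar problem every weight occurs at least twice. Wang and Gao [18, Lemma 6] follow the same route for strictly decreasing weights. Manganello [11, Appendix A.5] proves Fan's principle, its equality case, and a weighted version for semibounded operators.

Even in streamlined form, this route has four steps: the unweighted principle, its equality case, Abel summation, and the passage from nested spans to individual blocks. Lemma 3 replaces all four.

**Doubly stochastic matrices.** Hoffman and Wielandt [8] pass to the matrix of squared inner products between two orthonormal bases and apply Birkhoff's theorem. Ding, Hong and Schilling [3, Section 2.3] obtain a compact proof of the weighted principle in finite dimensions this way, finishing with the rearrangement inequality. We also use squared inner products, but need neither theorem and no reduction to finite dimensions.

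### 2.2 Origin of the prices

Certifying an optimal assignment by prices is the duality method of Kantorovich [9] and Kuhn [10]. On the line, such prices are obtained by integrating a monotone function [17], and the resulting scalar inequality is a form of Young's inequality [19]. Averaging a scalar inequality against squared inner products is also the usual proof of Klein's trace inequality [2]. See [4] for trace versions of Young's inequality.

These ideas are not ours. What we add is a choice of prices for Strawn's problem whose scalar equality cases are *exactly* his blocks, so that no separate analysis of equality is needed.

## 3. Main results

Write $[d]=\{1,\dots,d\}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of real $L^2([0,1])$. The curves in [15] are closed (see its Sections 2.2 and 4). Accordingly, $\mathcal H$ denotes the Sobolev space of absolutely continuous $f:[0,1]\to\mathbb R$ with $f(0)=f(1)$ and $f'\in L^2$.

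For $m\ge1$, set
$$c_m(t)=\sqrt2\cos(2\pi mt),\qquad s_m(t)=\sqrt2\sin(2\pi mt),$$
and let $P_m$ be the orthogonal projection onto $E_m=\operatorname{span}\{c_m,s_m\}$. For $f\in\mathcal H$, integration by parts gives $\langle f',1\rangle=0$, $\langle f',c_m\rangle=2\pi m\langle f,s_m\rangle$, and $\langle f',s_m\rangle=-2\pi m\langle f,c_m\rangle$. If $f$ has mean zero, Parseval's identity therefore reads
$$\|f\|^2=\sum_{m\ge1}\|P_mf\|^2,\qquad \|f'\|^2=4\pi^2\sum_{m\ge1}m^2\|P_mf\|^2. \tag{1}$$

A matrix function $\Phi\in\mathcal H^{2\times d}$ sends $x\in\mathbb R^d$ to the plane curve $t\mapsto\Phi(t)x$. Call $\Phi$ *feasible* if its $2d$ entries are orthonormal and have mean zero. These are the constraints of [15], where orthonormality expresses the isotropic isometry property. Given a data matrix $X=(x_1\ \cdots\ x_N)\in\mathbb R^{d\times N}$, the program is to minimize the *mean quadratic variation*
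$$\operatorname{MQV}(\Phi;X)=\frac1N\sum_{n=1}^N\int_0^1|\Phi'(t)x_n|^2\,dt$$
over feasible $\Phi$.

Fix a singular value decomposition $X=U\Sigma V^T$ with $U\in\mathcal O(d)$ and $\Sigma\Sigma^T=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, where $\sigma_1\ge\dots\ge\sigma_d\ge0$. Put $\sigma_m=0$ for $m>d$. Denote the entries of $\Phi U$ by $f_{j,k}$, for $j\in[2]$ and $k\in[d]$. Since $U$ is orthogonal, $\Phi$ is feasible exactly when $\Phi U$ is. A *block* is a maximal interval $B\subset[d]$ on which $\sigma_k$ is constant.

**Definition.** The set $\mathcal S^{2,d}(X)$ consists of those $\Phi$ such that, for every block $B$, the functions $f_{j,k}$ with $j\in[2]$ and $k\in B$ form an orthonormal basis of $\bigoplus_{m\in B}E_m$.

This is Definition 3 of [15], where these bases are described as the $\mathcal O(2|B|)$-orbit of the trigonometric basis.

**Theorem 1.** *For every $X\in\mathbb R^{d\times N}$, the minimum of the mean quadratic variation is $\frac{8\pi^2}{N}\sum_{k=1}^dk^2\sigma_k^2$. A feasible $\Phi$ attains it if and only if*
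$$P_mf_{j,k}=0\quad\text{whenever }\sigma_m\ne\sigma_k\qquad(j\in[2],\ k\in[d],\ m\ge1). \tag{2}$$
*Every member of $\mathcal S^{2,d}(X)$ is a minimizer. If $\sigma_d>0$, there are no others.*

In particular, for distinct positive singular values, $\Phi$ is a minimizer exactly when, for each $k$, the $k$th column of $\Phi U$ is $Q_k(c_k,s_k)^T$ for some $Q_k\in\mathcal O(2)$.

The statement in [15] does not display the conditions $\sigma_d>0$ and $f(0)=f(1)$. The next two examples show that it is false without them, so Theorem 1 loses nothing.

**Example 1.** Suppose $\sigma_d=0$. Let $\Phi U$ have columns $(c_k,s_k)^T$ for $k<d$ and last column $(c_{d+1},s_{d+1})^T$. Then $\Phi$ is feasible and satisfies (2), but it is not in $\mathcal S^{2,d}(X)$. Thus $\mathcal S^{2,d}(X)$ is the full set of minimizers precisely when $X$ has rank $d$.

**Example 2.** Take $d=N=1$ and $X=(1)$. The functions $\sqrt2\cos(\pi t)$ and $\sqrt2\cos(2\pi t)$ are orthonormal and have mean zero. They form a non-closed curve of quadratic variation $5\pi^2$, while the members of $\mathcal S^{2,1}(X)$ give $8\pi^2$. Section 4.1 solves the problem with free endpoints as well.

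The second theorem concerns Strawn's choice of one minimizer whose time slices are nearly projections after scaling.

**Theorem 2.** *Let $\Phi(t)$ have columns $\sqrt2\,(\cos\theta_k(t),\sin\theta_k(t))^T$, where*
$$\theta_k(t)=2\pi kt+\frac{\pi k^2}{2d},\qquad k\in[d].$$
*For every $t$, each singular value $\tau$ of $d^{-1/2}\Phi(t)$ satisfies $|\tau^2-1|\le4/\sqrt d$.*

Theorem 6 of [15] is this statement with the bound $\frac4{\sqrt d}+\frac3{2d}+\frac1{d^2}$. The map $\Phi U^T$ lies in $\mathcal S^{2,d}(X)$, and its time slices have the same singular values.

## 4. Frequency prices and the minimizers of the MQV

The lemma below supplies the price $v_m$ of frequency $m$.

**Lemma 3.** *Let $w_1\ge w_2\ge\cdots$, with $w_m=0$ for $m>d$. There are numbers $v_m\ge0$, vanishing for $m>d$, such that*
$$w_km^2+v_m\ \ge\ w_kk^2+v_k\qquad\text{for all }k,m\ge1,$$
*with equality if and only if $w_m=w_k$.*

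**Proof.** Interpolate the $w_m$ linearly to a continuous non-increasing function $w$ on $[1,\infty)$, and set $v_m=\int_m^\infty 2r\,w(r)\,dr$. The left side minus the right side equals
$$\int_k^m2r\,\bigl(w_k-w(r)\bigr)\,dr. \tag{3}$$
If $m\ge k$, the integrand is nonnegative. If $m<k$, it is nonpositive and the limits are reversed. So (3) is nonnegative. It vanishes exactly when $w$ is constant between $k$ and $m$, that is, when $w_m=w_k$. ∎

**Proof of Theorem 1.** Let $\Phi$ be feasible. For $k\in[d]$ and $m\ge1$, put
$$w_m=\sigma_m^2,\qquad a_{k,m}=\|P_mf_{1,k}\|^2+\|P_mf_{2,k}\|^2.$$
By (1), and by Bessel's inequality for $c_m$ and $s_m$ against the orthonormal family $\{f_{j,k}\}$,
$$\sum_m a_{k,m}=2,\qquad\sum_k a_{k,m}\le2. \tag{4}$$
Since $XX^T=U\Sigma\Sigma^TU^T$, we have $\sum_n|\Phi'x_n|^2=\sum_{j,k}w_k(f_{j,k}')^2$. Hence (1) gives $\operatorname{MQV}(\Phi;X)=4\pi^2J/N$, where
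$$J=\sum_{k,m}w_km^2a_{k,m}<\infty.$$
Applying Lemma 3 and then (4),
$$J\ \ge\ \sum_{k,m}\bigl(w_kk^2+v_k-v_m\bigr)a_{k,m}\ \ge\ 2\sum_{k=1}^dw_kk^2=:J_0. \tag{5}$$
If (2) fails, then $a_{k,m}>0$ for some pair with $w_m\ne w_k$, and the first inequality is strict. If (2) holds, then $J=\sum_{k,m}w_mm^2a_{k,m}\le J_0$ by (4). Thus $J\ge J_0$, with equality if and only if (2) holds.

The set $\mathcal S^{2,d}(X)$ is nonempty (let $\Phi U$ have columns $(c_k,s_k)^T$). Its members are feasible and satisfy (2), so they attain the bound. Conversely, suppose $\sigma_d>0$ and (2) holds. For each block $B$, the $2|B|$ orthonormal functions $f_{j,k}$ with $k\in B$ then lie in the $2|B|$-dimensional space $\bigoplus_{m\in B}E_m$. They form a basis of it, so $\Phi\in\mathcal S^{2,d}(X)$. ∎

### 4.1 Discussion

The proof is complete, and we note two by-products.

**Near-minimizers.** Let $m\neq k$, and consider the unit interval between $k$ and $m$ that has $m$ as an endpoint. There $|w_k-w(r)|$ is linear and nonnegative, so its mean is at least $|w_k-w_m|/2$. Since $2r\ge2$, the integral (3) is at least $|w_k-w_m|$. Keeping this term in (5) gives
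$$J-J_0\ \ge\ \sum_{k,m}|\sigma_k^2-\sigma_m^2|\,a_{k,m}.$$
The excess variation therefore controls the mass placed at the wrong frequencies. Sharp finite-dimensional estimates of this kind appear in [3].

**Free endpoints.** Suppose the condition $f(0)=f(1)$ is dropped. List the entries of $\Phi U$ column by column as $g_1,\dots,g_{2d}$. Put $w_{2k-1}=w_{2k}=\sigma_k^2$ and $e_m(t)=\sqrt2\cos(\pi mt)$. Expanding $g_l'$ in the basis $\sqrt2\sin(\pi mt)$, whose members vanish at both endpoints, gives
$$\|g_l'\|^2=\pi^2\sum_{m\ge1}m^2\langle g_l,e_m\rangle^2.$$
The array $\langle g_l,e_m\rangle^2$ has row sums $1$ and column sums at most $1$. The computation (5), with $2d$ in place of $d$, shows that a feasible $\Phi$ is a minimizer exactly when $\langle g_l,e_m\rangle=0$ whenever $w_l\ne w_m$.

## 5. Telescoping and the asymptotic tour property

Theorem 2 rests on one exponential sum estimate.

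**Lemma 4.** *For every $d\ge1$ and $y\in\mathbb R$,*
$$\Bigl|\sum_{k=1}^de^{\pi ik^2/d+2\pi iky}\Bigr|\le4\sqrt d.$$

**Proof.** For $d\le16$ the trivial bound $d$ suffices, so let $d>16$ and $\delta=d^{-1/2}$. Put
$$y_k=y+k/d,\qquad z_k=e^{\pi i d y_k^2},\qquad \eta_k=e^{\pi i d y_ky_{k+1}}.$$
The sum has the same modulus as $\sum_{k=1}^d z_k$. Since $dy_ky_{k\pm1}=dy_k^2\pm y_k$,
$$\eta_k-\eta_{k-1}=2i\,z_k\sin(\pi y_k).$$

The points $y_1,\dots,y_d$ are equally spaced modulo $1$, so at most $2\delta d+1=2\sqrt d+1$ of them are at distance less than $\delta$ from $\mathbb Z$. Because $y_d-y_1<1$, the remaining indices form at most two runs $p\le k\le q$, each with all its $y_k$ in one interval $[n+\delta,n+1-\delta]$, $n\in\mathbb Z$.

On such a run, $\sin(\pi y_k)$ has constant sign. The numbers $b_k=1/|\sin(\pi y_k)|$ are first non-increasing and then non-decreasing. They lie in $[1,\sqrt d/2]$, because $\sin(\pi\delta)\ge2\delta$. Summation by parts gives
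$$\begin{aligned}
\Bigl|\sum_{k=p}^qz_k\Bigr|&=\frac12\Bigl|\sum_{k=p}^qb_k(\eta_k-\eta_{k-1})\Bigr|\le\frac12\Bigl(b_p+b_q+\sum_{k=p}^{q-1}|b_{k+1}-b_k|\Bigr)\\
&=b_p+b_q-\min_{p\le k\le q}b_k\ \le\ \sqrt d-1.
\end{aligned}$$
The whole sum has modulus at most $2\sqrt d+1+2(\sqrt d-1)<4\sqrt d$. ∎

**Proof of Theorem 2.** For a unit vector $\xi=(\cos\alpha,\sin\alpha)^T$,
$$\frac1d|\Phi(t)^T\xi|^2=\frac2d\sum_{k=1}^d\cos^2(\theta_k(t)-\alpha)=1+\frac1d\operatorname{Re}\Bigl(e^{-2i\alpha}\sum_{k=1}^de^{2i\theta_k(t)}\Bigr).$$
By Lemma 4 with $y=2t$, the last term has modulus at most $4/\sqrt d$. Now take $\xi$ to be a left singular vector. ∎

### 5.1 Discussion of the exponential sum

The reduction to a quadratic Gauss sum is Strawn's. He bounds the sum through an exact expansion in complementary error functions due to Paris [12]. Our proof of Lemma 4 is the classical Kusmin–Landau argument, combined with van der Corput's removal of the nearly stationary terms [6, Chapter 2]. We have only specialized it and tracked the constant. The same polynomials were studied by Littlewood; see [14].

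## 6. Conclusions

**Other smoothness penalties.** Lemma 3 uses only that $r\mapsto r^2$ is strictly increasing. For any strictly increasing sequence $\lambda_m$, replace $2r\,dr$ by $d\lambda(r)$, where $\lambda$ is its linear interpolant. Condition (2) then describes the minimizers for the penalty $\sum_m\lambda_m\|P_mf\|^2$. In particular, the same plots are optimal for every higher-order periodic derivative.

**Exact tours.** Theorem 2 gives the tour property only approximately. Requiring it exactly imposes a constraint at every time $t$, which the numbers $a_{k,m}$ do not record. Our argument does not address that harder program, which is raised in [15].
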